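# A Local Pythagorean Law for Estimating Covariate and Concept Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wasserstein learning bound is useful only if the shift in it can be estimated. The plug-in estimate of the 1-Wasserstein distance has worst-case bias $n^{-1/d}$, which Chen and Xia (2025) proposed to remove by a Pythagorean rule. We determine this bias up to constant factors for every sample size and every pair of densities bounded above and below on $[0,1]^d$, $d\ge5$, with any finite label space. No smoothness is assumed. Sampling replaces the cost $|J|$ of a transport flow, point by point, by $(|J|^p+\kappa^p)^{1/p}$, where $\kappa\asymp n^{-1/d}$ and $p=2d/(d-1)$. This law identifies exactly when the rate $n^{-1/d}$ is beaten, and it gives a finite-sample confidence interval whose length adapts to the unknown pair. For $d\ge6$ we also show that no estimator improves on the plug-in by more than a logarithmic factor, uniformly near any such pair. For translations and separated supports the exact rate is $n^{-2/(d-1)}$, and the Pythagorean correction underestimates the shift with probability tending to one.

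## 1. Introduction

Learning bounds under distribution shift control the target error of a model by its source error and a distance between the domains (Ben-David et al., 2010). For Lipschitz models and losses, the natural distance is the 1-Wasserstein distance (Courty et al., 2017; Shen et al., 2018). Chen and Xia (2025, 2026) split such a bound into a covariate shift and a concept shift, and set out to estimate it from samples. They observed that the plug-in estimate is biased upward and that the bias decreases as the shift grows. Their correction subtracts the squared distance between two halves of the same sample.

Existing theory says little about that observation. The worst-case bias is $n^{-1/d}$ (Dudley, 1969; Fournier and Guillin, 2015), which is minimax up to a logarithm (Niles-Weed and Rigollet, 2022). Faster rates are known when one distribution is low-dimensional (Hundrieser et al., 2024) or the cost is smooth (Manole and Niles-Weed, 2024). The latter result gives $n^{-2/d}$ for the Euclidean cost on well-separated supports. Kato and Wang (2026) study minimax rates when the distance is bounded below, and Xu (2026) studies matching between distinct distributions in the plane. We know of no description of the 1-Wasserstein bias for a general pair of overlapping domains.

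We address two problems.

- **Sharpness.** What is the bias for the pair of domains at hand, and which feature of the shift controls it?
- **Estimability.** Can the bias be removed? If it cannot, can its size be read from the data?

Our key observation is that transport makes sampling errors cheap. Where mass travels a distance $t$, a sample point can look for a partner anywhere in a tube of length $t$ along the flow. A tube of width $w$ contains a partner once $ntw^{d-1}\approx1$, and the detour costs $w^2/t$. We prove that this local mechanism accounts for the whole bias, however irregular the densities and the transport rays are.

**Contributions.**

- We give a two-sided variational formula for the bias (Theorem 3.3), with an exact criterion for beating $n^{-1/d}$ (Corollary 3.4).
- We find the exact rate $n^{-2/(d-1)}$ when all mass moves (Theorem 3.5). This improves the known $n^{-2/d}$ for separated supports.
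- We show when the Pythagorean correction fails (Corollary 4.1), prove a local lower bound for all estimators (Theorem 4.2), and construct an adaptive confidence interval (Theorem 4.3).

Section 2 gives the setting. Section 3 presents the bias law and Section 4 its consequences for estimation. Section 5 contains examples. All proofs are in the appendix.

## 2. Preliminary

### 2.1 Problem Setup

Let $\mathcal X=[0,1]^d$ with $d\ge5$, and let $(\mathcal Y,\rho)$ be a finite metric space. Equip $\mathcal X\times\mathcal Y$ with the metric $|x-x'|+\rho(y,y')$, and let $D$ be its diameter. For source and target laws $P,Q$ on this space, the *shift* is
$$W=W(P,Q)=\max_{u\in\mathrm{Lip}_1}\int u\,d(P-Q).$$
A maximizer is called a *potential*, and we write $u_y=u(\cdot,y)$. In the *unlabeled case* $|\mathcal Y|=1$, this is the covariate shift of Chen and Xia at regularization $\beta=0$.

With labels, $W$ accounts for both of their shifts. Let the hypothesis $H$ be $L_H$-Lipschitz. Let the loss be $L_\ell$-Lipschitz in the label, for a metric $\rho_{\mathcal Y}$, and $L'_\ell$-Lipschitz in the prediction. Take $\rho=L_\ell\rho_{\mathcal Y}/(L_HL'_\ell)$. The source and target errors then satisfy
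$$|\epsilon_T(H)-\epsilon_S(H)|\le L_HL'_\ell\,W\le L_HL'_\ell\,S_{Cov}+L_\ell\,S^{\gamma^*}_{Cpt}.\tag{1}$$
The first inequality is the definition of $W$. The second follows by gluing their covariate plan $\gamma^*$ to optimal couplings of the conditional label laws. The right side is the shift term in their bound.

**Definition 2.1 (Regular Pair).** The pair $(P,Q)$ is regular if it has joint densities $f_y(x),g_y(x)$ with values in $[1/M,M]$.

Note that $|\mathcal Y|\le M$. Unless stated otherwise, the constants $c,C$ and those in $\asymp$ depend only on $d,M,D$.

### 2.2 Existing Estimators

**Definition 2.2 (Plug-in Estimator).** Let $P_n,Q_n$ be independent empirical measures of $n$ i.i.d. points each. Set $\hat W_n=W(P_n,Q_n)$ and $b_n=\mathbb E\hat W_n-W$.

Jensen's inequality gives $b_n\ge0$. Bounded differences give
$$\mathbb P\big(|\hat W_n-\mathbb E\hat W_n|>r\big)\le2e^{-nr^2/D^2},\qquad b_n\le\mathbb E|\hat W_n-W|\le b_n+Dn^{-1/2}.\tag{2}$$

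**Definition 2.3 (Debiased Estimator; Chen and Xia, 2025).** With independent copies $P'_n,Q'_n$, set
$$\hat W^{deb}_n=\Big|\tfrac12W(P_n,Q_n)^2+\tfrac12W(P'_n,Q'_n)^2-\tfrac12W(P_n,P'_n)^2-\tfrac12W(Q_n,Q'_n)^2\Big|^{1/2}.$$

### 2.3 Flows

We use the flow formulation of transport (Beckmann, 1952).

**Definition 2.4 (Flow).** A flow from $P$ to $Q$ consists of fields $J_y\in L^1(\mathcal X;\mathbb R^d)$ and functions $R_{yy'}\in L^1(\mathcal X)$, $y\ne y'$, such that for all Lipschitz $u$,
$$\int u\,d(P-Q)=-\sum_y\int\nabla u_y\cdot J_y\,dx+\sum_{y\ne y'}\int(u_y-u_{y'})R_{yy'}\,dx.\tag{3}$$
The field $J_y$ moves covariates, and $R_{yy'}$ changes labels.

## 3. Theoretical Results

Throughout, we write
$$h=n^{-1/d},\qquad p=\frac{2d}{d-1},\qquad p'=\frac{2d}{d+1},\qquad\Lambda_\kappa(s)=(s^p+\kappa^p)^{1/p}.$$

### 3.1 The Rounded Shift

**Definition 3.1 (Rounded Shift).** For $\kappa\ge0$, the energy of a flow is
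$$A_\kappa(J,R)=\sum_y\int\Lambda_\kappa(|J_y|)\,dx+\sum_{y\ne y'}\rho(y,y')\int|R_{yy'}|\,dx.$$
The rounded shift $\mathcal E_\kappa$ is the infimum of $A_\kappa$ over flows from $P$ to $Q$. We set $\mathcal B_\kappa=\mathcal E_\kappa-W$.

**Lemma 3.2 (Properties).** Let $\mathcal S(u)=\sum_y\int(1-|\nabla u_y|^{p'})^{1/p'}dx$.

1. $\mathcal E_\kappa=\max_{u\in\mathrm{Lip}_1}\{\int u\,d(P-Q)+\kappa\,\mathcal S(u)\}$. In particular, $\mathcal E_0=W$.
2. For $\lambda\ge1$, $\ \lambda\mathcal B_\kappa\le\mathcal B_{\lambda\kappa}\le\lambda^p\mathcal B_\kappa$.
3. $\mathcal E_\kappa\ge\Lambda_\kappa(W)$. Hence $\mathcal B_h\ge cn^{-2/(d-1)}\ge cn^{-1/2}$.

### 3.2 General Bias Law

**Theorem 3.3 (Local Pythagorean Law).** There are constants $0<c_1\le1\le C_1$ such that, for every regular pair and every $n\ge1$,
$$\boxed{\ \mathcal E_{c_1h}\ \le\ \mathbb E\,W(P_n,Q_n)\ \le\ \mathcal E_{C_1h}.\ }$$
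Consequently $\mathbb E|\hat W_n-W|\asymp b_n\asymp\mathcal B_h$, and for all $N\ge n$,
$$c\,(n/N)^{2/(d-1)}\le b_N/b_n\le C\,(n/N)^{1/d}.\tag{4}$$

**Remark:** Definition 2.3 rests on the approximation $\hat W_n\approx(W^2+\kappa^2)^{1/2}$. The true law differs in two ways. Its exponent is $2d/(d-1)$, and it applies to the flow at each point before integration. The bias therefore depends on where the shift takes place as well as on its size. Up to constants, it depends on the pair only through $P-Q$. The constants are uniform, so the pair may vary with $n$.

**Corollary 3.4 (When the Worst-Case Rate Is Beaten).** Fix a regular pair. Constants here may depend on the pair.

1. If every potential has $|\nabla u_y|=1$ almost everywhere for all $y$, then $b_n=o(n^{-1/d})$. Otherwise $b_n\asymp n^{-1/d}$. In the unlabeled case, the first alternative holds whenever $f\ne g$ almost everywhere.
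2. Suppose a minimizer of $A_0$ satisfies $|\{|J_y|<s\}|\le Cs^\alpha$ for all $y$ and $s>0$, where $0<\alpha<p-1$. Then $b_n\le Cn^{-(1+\alpha)/d}$.
3. In the unlabeled case, suppose $f-g$ is Lipschitz and $|\{|f-g|\le s\}|\le Cs^\alpha$ for all $s>0$, where $0<\alpha\le1$. Then $b_n\le Cn^{-(1+\alpha/2)/d}$.

**Remark:** Part 3 requires no knowledge of the transport. It applies, with some $\alpha>0$, to any two distinct positive densities that are real-analytic near $\mathcal X$.

### 3.3 Support Mismatch and Translations

The next theorem covers unlabeled pairs that need not be regular.

**Theorem 3.5 (All Mass Moves).** Let $d\ge6$, and let $P,Q$ be laws on $\mathbb R^d$ with a finite exponential moment. Constants here depend on the pair.

1. If some optimal plan moves all mass by at least a fixed positive distance, then $b_n\le Cn^{-2/(d-1)}$.
2. If $P$ and $Q$ have bounded densities, then $b_n\ge cn^{-2/(d-1)}$.

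**Remark:** Part 1 covers disjoint compact supports and every nonzero translation. In particular, $b_n\asymp n^{-2/(d-1)}$ for the pair $\mathcal N(0,I),\mathcal N(v,I)$, $v\ne0$, that Chen and Xia use in their simulations.

## 4. Estimation of the Learning Bound

### 4.1 The Debiased Estimator

Let $s_n^2=\frac12(\mathbb EW(P_n,P_n'))^2+\frac12(\mathbb EW(Q_n,Q_n'))^2$.

**Corollary 4.1 (Under- and Overcorrection).** Let $d\ge6$, and fix an unlabeled pair with $P\ne Q$.

1. If the pair is regular and $n^{2/d}b_n\to\infty$, then $\hat W_n^{deb}-W=(1+o_{\mathbb P}(1))\,b_n$.
2. If the pair satisfies both hypotheses of Theorem 3.5, then $\hat W_n^{deb}-W=-(1+o_{\mathbb P}(1))\,s_n^2/(2W)$, where $s_n^2\asymp n^{-2/d}$.

**Remark:** In the first case the correction removes a vanishing fraction of the bias. In the second it increases the error by a power of $n$, and it errs in the unsafe direction for a learning bound. This does not contradict the consistency theorem of Chen and Xia, which fixes the accuracy before letting $n$ grow.

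### 4.2 Limits of Any Correction

**Theorem 4.2 (Local Minimax Bound).** Let $d\ge6$. There are $c,C,n_0$ such that the following holds for every regular pair $(P,Q)$, with bias $b_n$, and every $n\ge n_0$. Let $\mathcal N_n$ be the set of all pairs $(P',Q')$ of laws on $\mathcal X\times\mathcal Y$ with
$$W(P,P')+W(Q,Q')\le Ch,\qquad\mathbb E_{P',Q'}|\hat W_n-W(P',Q')|\le Cb_n.$$
Then every estimator $T$ based on $n$ samples from each domain satisfies
$$\sup_{\mathcal N_n}\mathbb E_{P',Q'}|T-W(P',Q')|\ge c\,b_n(\log n)^{-14/(d-1)}.$$

**Remark:** The plug-in estimator is thus optimal on $\mathcal N_n$ up to a logarithmic factor, whichever rate $b_n$ has. The set $\mathcal N_n$ is distribution-free, and the hard pairs in the proof have atoms. We do not claim this lower bound within the class of regular pairs.

### 4.3 An Adaptive Confidence Interval

The size of the bias can still be estimated, by comparing two sample sizes. Genans and Wintenberger (2026) use two sample sizes to extrapolate an entropic estimator. Our interval needs no rate exponent, because (4) holds at every scale for every regular pair.

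**Algorithm 1.** Let $K=\lceil(2C_1/c_1)^d\rceil$, $n\ge K$ and $\delta\in(0,1)$.

1. Set $m=\lfloor n/K\rfloor$ and $r=D\sqrt{\log(4/\delta)/m}$.
2. Compute $\hat W_n$. Compute $\hat W_m$ from the first $m$ points of each sample.
3. Return $I=[\,2\hat W_n-\hat W_m-3r,\ \hat W_n+r\,]$.

**Theorem 4.3 (Coverage and Length).** For every regular pair, with probability at least $1-\delta$,
$$W\in I\qquad\text{and}\qquad|I|\le C\sqrt{\log(4/\delta)}\;b_n.$$

**Remark:** The right endpoint gives a valid version of (1). The length of $I$ certifies how much of that bound can be due to sampling.

## 5. Examples

All examples are unlabeled and regular.

**A shift in one feature.** Suppose $f-g=\Phi'(x_1)$ with $\Phi(0)=\Phi(1)=0$. Every flow has flux $\Phi(x_1)$ through the slice at $x_1$, and $J=\Phi e_1$ is a flow. Jensen's inequality gives $\mathcal E_\kappa=\int_0^1\Lambda_\kappa(|\Phi|)$. For $\Phi=\theta(x_1(1-x_1))^{1/\alpha}$, with $0<\alpha\le1$ and small fixed $\theta>0$, we get $b_n\asymp n^{-(1+\alpha)/d}$. Every exponent in $(1/d,2/d]$ therefore occurs.

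**A shift in part of the population.** Suppose $f=g$ outside a nonempty closed convex set $F\subsetneq\mathcal X$. The largest and smallest 1-Lipschitz extensions of a potential from $F$ are both potentials, and they differ outside $F$. Their average has $\mathcal S>0$. Hence $b_n\asymp n^{-1/d}$, even though $W$ may be of order one.

**A growing shift.** If $f-g=\theta\phi$, homogeneity gives $\mathcal B_h(\theta\phi)=\theta\,\mathcal B_{h/\theta}(\phi)$. This is nonincreasing in $\theta>0$ by Lemma 3.2. Up to constants, the bias decreases as the shift grows, in line with the observation of Chen and Xia.

## 6. Conclusion

For regular pairs, the sampling error of the Wasserstein shift is given by one convex variational problem. The formula yields the rate for each pair, a local lower bound for all estimators, and an adaptive confidence interval. Our results concern unregularized transport and finite label spaces. The constants depend on the dimension and have not been optimized, so Algorithm 1 is a theoretical guarantee, and the regime $\log n\ll d$ is not described.

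## Appendix

Fix a base point $z_0$. For a finite signed measure $\xi$, let $\|\xi\|=\sup\{\int u\,d\xi:u\in\mathrm{Lip}_1,\ u(z_0)=0\}$, so that $W=\|P-Q\|$. Define
$$\varepsilon(t)=h^pt^{1-p},\qquad w_t=\sqrt{t\,\varepsilon(t)},\qquad\psi_\kappa(s)=\Lambda_\kappa(s)-s.$$
Then
$$n\,t\,w_t^{d-1}=1,\qquad\psi_h(s)\asymp\min\{h,\varepsilon(s)\},\qquad\lambda\psi_\kappa\le\psi_{\lambda\kappa}\quad(\lambda\ge1).\tag{5}$$
The last inequality holds because $\Lambda_\kappa(s)$ is convex in $\kappa$.

### A. Proof of Lemma 3.2

**Part 1.** Flows exist: use constant $R_{yy'}$ to balance the label masses, and solve a Neumann problem for each label. The flows form a closed affine subspace of $L^1$, and $A_\kappa$ is convex and continuous on $L^1$. Fenchel–Rockafellar duality gives
$$\mathcal E_\kappa=\max_L\{L(\text{any flow})-A_\kappa^*(L)\},$$
where $L$ ranges over continuous linear functionals that vanish on the flows of the zero measure.

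Each such $L$ equals the right side $L_u$ of (3) for some Lipschitz $u$. Indeed, testing with compactly supported divergence-free fields shows that the $J_y$-component of $L$ is a gradient $-\nabla u_y$. Then $L-L_u$ depends only on $R$. It vanishes on every bounded $R$ with $\sum_{y'}\int(R_{yy'}-R_{y'y})=0$ for all $y$, because such an $R$ can be completed to a flow of zero. So $L-L_u$ is a linear combination of these integrals, and it is absorbed by adding constants to the $u_y$.

By Hölder duality, $\sup_J\{v\cdot J-\Lambda_\kappa(|J|)\}=-\kappa(1-|v|^{p'})^{1/p'}$ for $|v|\le1$, and the supremum is infinite otherwise. Hence $A^*_\kappa(L_u)=-\kappa\mathcal S(u)$ for $u\in\mathrm{Lip}_1$, and it is infinite otherwise.

**Part 2.** By part 1, $\mathcal E_\kappa$ is convex in $\kappa$. By Definition 3.1, it is concave in $\kappa^p$. Since $\mathcal B_0=0$, both inequalities follow.

**Part 3.** Minkowski's inequality and the 1-Lipschitz property of $\Lambda_\kappa$ give $A_\kappa\ge\Lambda_\kappa(A_0)\ge\Lambda_\kappa(W)$. Thus $\mathcal B_h\ge\psi_h(D)\ge ch^p$. ∎

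### B. Upper Bound in Theorem 3.3

Fix a flow $(J,R)$ and write $A_\kappa$ for its energy. We prove
$$\mathbb E\hat W_n\le A_{Ch}+Cn^{-1/2}.\tag{6}$$
This suffices: take the infimum over flows, and absorb the last term by parts 2 and 3 of Lemma 3.2.

**Step 1: Reduction.** Reflect the densities and the flow to the torus $\mathbb T=\mathbb R^d/2\mathbb Z^d$, with normalized measure $dx$. This gives a flow of the same energy. Folding $\mathbb T$ onto the cube is 1-Lipschitz and sends torus samples to cube samples, so it is enough to prove (6) on $\mathbb T$.

Replace $R_{yy'}$ by $(R_{yy'})_++(R_{y'y})_-$, so that $R\ge0$. Then convolve everything with a narrow smooth kernel. The energy does not increase, the density bounds persist, and $\mathbb E\hat W_n$ changes arbitrarily little. We may thus assume that all data are smooth, with
$$\operatorname{div}J_y+\sum_{y'}(R_{yy'}-R_{y'y})=f_y-g_y.$$

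**Step 2: A coupling for the first third of the flow.** Following Dacorogna and Moser (1990), let $P^s=(1-s)P+sQ$, with densities $f^s_y$. Consider the process started from $P$ that moves with velocity $J_y/f_y^s$ and changes label from $y$ to $y'$ at rate $R_{yy'}/f^s_y$. The densities $f^s_y$ solve its forward equation, so its law at time $s$ is $P^s$.

Let $\kappa>0$, to be chosen at the end. Jensen's inequality in time and the identity $3f\Lambda_\kappa(|J|/3f)=\Lambda_{3f\kappa}(|J|)$ give
$$\mathbb E\big[\Lambda_\kappa(|X_{1/3}-X_0|)+\rho(Y_0,Y_{1/3})\big]\le\tfrac13A_{3M\kappa}.$$

For $\eta>0$, let $\mathsf c(z)=\Lambda_\kappa(|z|)+\eta|z|^2$. This function is $C^2$ with positive definite Hessian, since $p>2$. Let $\gamma$ be an optimal coupling of $P$ and $P^{1/3}$ for the cost $\mathsf c(z)+\rho(y,y')$. Here a coupled pair, or *arrow*, is written $(x,y)\to(x+z,y')$ with $z$ a shortest displacement. Then
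$$\int\big(\Lambda_\kappa(|z|)+\rho\big)\,d\gamma\le\tfrac13A_{3M\kappa}+\eta d.\tag{7}$$

*Claim.* For $s\in[\frac13,\frac23]$, the law of $x_s=x+sz$ under $\gamma$ has density at most $C$, independently of $\kappa$ and $\eta$.

This is a version of McCann's (1997) bound for displacement interpolants. Restrict $\gamma$ to one pair of labels. Take lifts to $\mathbb R^d$ of two arrows in its support, whose starting points differ by $a$ and whose endpoints differ by $b$. Exchanging endpoints cannot reduce the cost. Hence $\langle a,Bb\rangle\ge0$, where
$$B=\int_0^1\!\!\int_0^1D^2\mathsf c(z-\sigma a+\sigma'b)\,d\sigma\,d\sigma'.$$
In the norm defined by $B$, it follows that
$$|(1-s)a+sb|_B^2\ge(1-s)^2|a|_B^2+s^2|b|_B^2.$$
In particular, $x_s$ determines the arrow.

Partition the support into countably many Borel pieces, so small that on each one $B_0/2\preceq B\preceq2B_0$ for a fixed matrix $B_0$. On each piece the map $x_s\mapsto x$ is 6-Lipschitz in the norm of $B_0$, so it multiplies volume by at most $6^d$. Different pieces have disjoint sets of points $x_s$, and $x$ has density at most $M$. Summing over pieces and label pairs proves the claim.

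**Step 3: Spreading each point over a tube.** Let the *scale* $t$ of an arrow be the least element of $\{h,2h,4h,\dots\}$ with $t\ge|z|$. Let $N$ be the law of $(x+Sz+w_t\zeta,\ y)$, where $S$ is uniform on $[\frac13,\frac23]$ and $\zeta$ is independent and uniform in the unit ball. Since $\mathbb E|v+w\zeta|\le(|v|^2+w^2)^{1/2}$,
$$\mathbb E|Sz+w_t\zeta|+\mathbb E|(1-S)z-w_t\zeta|\le|z|+C\varepsilon(t)\le|z|+C\psi_h(|z|).$$

Complete the source sample to $n$ independent arrows with law $\gamma$. Let $\hat N$ be the average of their measures $N$, and let $\bar N=\mathbb E\hat N$. Then
$$\mathbb E\|P_n-\hat N\|+\|\bar N-P^{1/3}\|\le\int\big(|z|+C\psi_h(|z|)+\rho\big)\,d\gamma.\tag{8}$$

Construct $\gamma',\hat N',\bar N'$ in the same way from $Q$ and $P^{2/3}$. With $\xi=(\hat N-\bar N)-(\hat N'-\bar N')$, we have
$$P_n-Q_n=(P_n-\hat N)+(\bar N-P^{1/3})-(Q_n-\hat N')-(\bar N'-P^{2/3})+\big[\tfrac13(P-Q)+\xi\big].\tag{9}$$
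It remains to bound the bracket.

**Step 4: A correcting field.** We carry $\xi$ by its Coulomb field, as in Caracciolo et al. (2014) and Ambrosio et al. (2019). Let $G$ be the Green function of $\mathbb T$, so that $-\operatorname{div}\nabla G=\delta_0-dx$ and $|\nabla G(v)|\le C|v|^{1-d}$. Let $\xi_y$ be the part of $\xi$ with label $y$, and set $U_y=-\nabla G*\xi_y$.

Then $\mathbb EU_y=0$, $\operatorname{div}U_y=\xi_y-\xi_y(\mathbb T)\,dx$, and $\mathbb E|\xi_y(\mathbb T)|\le Cn^{-1/2}$. Adding $U$ to the flow $(J,R)/3$ and using Cauchy–Schwarz pointwise, we obtain
$$\mathbb E\big\|\tfrac13(P-Q)+\xi\big\|\le\tfrac13A_0+\sum_y\int\Big(\sqrt{\tfrac19|J_y|^2+V_y}-\tfrac13|J_y|\Big)dx+Cn^{-1/2},\tag{10}$$
where $V_y=\mathbb E|U_y|^2$.

Consider one arrow of scale $t$ and a point $v\in\mathbb T$. Put $r_s=|v-x_s|+w_t$. The field $k$ of its tube satisfies $|k(v)|\le C\int_{1/3}^{2/3}r_s^{1-d}ds$. Moreover $|\{s:r_s\le r\}|\le4r/t$ for all $r>0$. For $t>h$ this holds because the arrow is a shortest path of length at least $t/2$. For $t=h$ it holds because $r_s\ge h$. By symmetry and a dyadic sum,
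$$|k(v)|^2\le C\int r_s^{1-d}\int_{\{r_{s'}\ge r_s\}}r_{s'}^{1-d}\,ds'\,ds\le\frac Ct\int r_s^{3-2d}\,ds.$$

Let $\varphi_t(v)=w_t^{d-3}(|v|+w_t)^{3-2d}$, and note that $\int\varphi_t\le C$. Independence of the arrows and $1/(nt)=w_t^{d-1}$ give
$$V_y\le C\sum_tw_t^2\,\Pi_t,\qquad\Pi_t(v)=\int_{1/3}^{2/3}\!\int_{\{\text{scale}=t\}}\varphi_t(v-x_s)\,d(\gamma+\gamma')\,ds.$$
The claim in Step 2 gives $\Pi_t\le C$. Fubini's theorem gives $\int\Pi_t\le C(\gamma+\gamma')\{\text{scale}=t\}$.

**Step 5: Summation.** The widths $w_t$ decrease geometrically from $w_h=h$, so $V_y\le Ch^2$. Where $|J_y|\le h$, the integrand in (10) is therefore at most $Ch\le C\psi_h(|J_y|)$. Where $|J_y|>h$, we split the sum over scales at $t=|J_y|$. The integrand is then at most
$$\frac{3V_y}{2|J_y|}\le C\sum_{t\ge|J_y|}\frac{w_t^2}{|J_y|}+C\sum_{t<|J_y|}\frac{w_t^2}{t}\Pi_t\le C\psi_h(|J_y|)+C\sum_t\varepsilon(t)\Pi_t.$$
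The last sum has integral at most $C\int\psi_h(|z|)\,d(\gamma+\gamma')$.

Combining (8), (9) and (10), we find
$$\mathbb E\hat W_n\le\int\big(|z|+C_2\psi_h(|z|)+\rho\big)\,d(\gamma+\gamma')+\tfrac13A_0+C_2\sum_y\int\psi_h(|J_y|)+Cn^{-1/2},$$
where $C_2\ge1$ does not depend on $\kappa$ or $\eta$. Choose $\kappa=C_2h$. By (5) and (7), the right side is at most
$$\tfrac23A_{3M\kappa}+\tfrac13A_{3\kappa}+2\eta d+Cn^{-1/2}.$$
Letting $\eta\to0$ proves (6). ∎

### C. Lower Bound in Theorem 3.3

For a 1-Lipschitz function $u$ on $\mathbb R^d$, define the *deficit*
$$\Delta(x,x')=|x-x'|-u(x)+u(x')\ge0.$$
It satisfies the triangle inequality and is additive along segments.

**Lemma C.1.** Let $e$ be a unit vector, and let $v_\perp$ be the component of $v$ orthogonal to $e$.

(a) If $\Delta(x-re,x)\le\delta$, $\Delta(x,x+v)\le\delta$ and $|v|\le r$, then $|v|-v\cdot e\le4\delta$ and $|v_\perp|^2\le8\delta|v|$.

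(b) If $\Delta(x-te,x+te)\le\delta$ and $|v\cdot e|\le t/2$, then $|u(x+v)-u(x)+v\cdot e|\le\delta+|v_\perp|^2/t$.

*Proof.* (a) Adding the two deficits and using the Lipschitz property gives
$$2\delta\ge r+|v|-|re+v|=\frac{2r(|v|-v\cdot e)}{r+|v|+|re+v|}\ge\frac{|v|-v\cdot e}2.$$
Also $|v_\perp|^2=(|v|-v\cdot e)(|v|+v\cdot e)$.

(b) We have
$$u(x+v)\le u(x+te)+|te-v|\le\big(u(x)-t+\delta\big)+\big(t-v\cdot e+|v_\perp|^2/t\big).$$
Comparison with $x-te$ gives the lower bound. ∎

Now let $u$ be 1-Lipschitz on the cube, and extend it to $\mathbb R^d$ by reflections. Define
$$\tau(x,e)=\max\{t>0:\Delta(x-te,x+te)\le\varepsilon(t)\},\qquad t(x)=\max_{|e|=1}\tau(x,e).$$
The deficit increases with $t$ and $\varepsilon$ decreases, so the defining inequality holds for every $t\le\tau(x,e)$. We have $h/4\le t(x)<\infty$, because the deficit is at most $4t$ and $u$ is bounded. Both functions are upper semicontinuous.

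**Lemma C.2.** Let $X_1,\dots,X_n$ and $X'_1,\dots,X'_n$ have densities at most $M^2$. For every $x$,
$$\mathbb E\min_j\Delta(x,X'_j)+\mathbb E\min_i\Delta(X_i,x)\ge c\,\varepsilon(t(x)).$$

*Proof.* Put $t=t(x)$ and $\delta=\eta\,\varepsilon(t)$, with $\eta$ a small constant. The sets
$$F^+=\{x':\Delta(x,x')\le\delta\},\qquad F^-=\{x':\Delta(x',x)\le\delta\}$$
are compact and star-shaped about $x$. Let $r^\pm$ be their radii about $x$. Replacing $u$ by $-u$ exchanges the two sets, so we may assume $r^+\le r^-$. Choose $e$ with $x-r^-e\in F^-$. Lemma C.1(a) then applies to every $x+v\in F^+$.

We claim that $r^+\le2t$. Otherwise there is $x+v\in F^+$ with $|v|=2t$, and $x-2te\in F^-$. Then
$$|2te-\tfrac34v|^2=\tfrac14t^2+3t(2t-v\cdot e)\le(t/2+12\delta)^2.$$
Hence $u(x-\frac34v)\ge u(x)+\frac32t-13\delta$, and so $\Delta(x-\frac34v,x+\frac34v)\le14\delta$. For small $\eta$ this is at most $\varepsilon(3t/2)$, which contradicts the definition of $t(x)$.

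It follows that $|F^+|\le Ct(\delta t)^{(d-1)/2}=C\eta^{(d-1)/2}/n$. For small $\eta$, the set $F^+$ contains no $X'_j$ with probability at least $1/2$. ∎

**Lemma C.3.** $\displaystyle\int_{\mathcal X}t(x)\,(1-|\nabla u|)\,dx\le C\int_{\mathcal X}\varepsilon(t(x))\,dx.$

*Proof.* By symmetry we may integrate over $\mathbb T$. We first record three facts. Sets of directions are measured by surface area, and $(\varepsilon(s)/s)^{(d-1)/2}=(h/s)^d$.

(i) *The set $\{e:\tau(x,e)\ge s\}$ has measure at most $C(h/s)^d$.* By Lemma C.1(a), any two of its elements satisfy $|e-e'|^2\le8\varepsilon(s)/s$.

(ii) *The set $\Theta_x=\{e:\tau(x,e)\ge t(x)/2\}$ has measure at least $c(h/t(x))^d$.* Let $e_0$ attain $t=t(x)$. By Lemma C.1(b),
$$\Delta(x-te/2,x+te/2)\le2\varepsilon(t)+t|e-e_0|^2.$$
This is at most $\varepsilon(t/2)$ when $|e-e_0|^2\le(2^{p-1}-2)\varepsilon(t)/t$. Since $p>2$ and $t\ge h/4$, that cap has the stated measure.

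(iii) *There is $K_0=K_0(d)$ such that, if $e\in\Theta_x$, $|s|\le t(x)/4$ and $x'=x+se$, then $\tau(x',e)\ge t(x)/4$ and $t(x')\le K_0t(x)$.* Put $t=t(x)$. The first assertion follows by passing to a subsegment. For the second, suppose $\tau(x',e')>K_0t$, where $K_0\ge5$. As in (i), $|e-e'|^2\le C\varepsilon(t)/t$. So the squared distance from $x$ to the line $x'+\mathbb Re'$ is at most $Ct\varepsilon(t)$. Lemma C.1(b), applied at $x'$ with half-length $K_0t$, gives
$$\Delta(x-2te',x+2te')\le2\varepsilon(K_0t)+C\varepsilon(t)/K_0.$$
For large $K_0$ this is at most $\varepsilon(2t)$, a contradiction.

By (ii) and the inequality $1-|\nabla u|\le1+e\cdot\nabla u$,
$$\int t\,(1-|\nabla u|)\,dx\le C\int\!\int_{\Theta_x}\!\int_{|s|\le t(x)/4}\Big(\frac{t(x)}h\Big)^d\big(1+e\cdot\nabla u(x)\big)\,ds\,de\,dx.$$
Substitute $x'=x+se$. By (iii), on the domain of integration we have $t(x)\le4t(x')$, $|s|\le\tau(x',e)$ and $\tau(x',e)\ge t(x')/(4K_0)$. The integrand is nonnegative, so the right side is at most
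$$C\int\Big(\frac{t(x')}h\Big)^d\int_{\{\tau(x',e)\ge t(x')/(4K_0)\}}\int_{|s|\le\tau(x',e)}\big(1+e\cdot\nabla u(x'-se)\big)\,ds\,de\,dx'.$$
For almost every $(x',e)$, the inner integral equals the deficit of the segment. It is therefore at most $\varepsilon(\tau(x',e))\le C\varepsilon(t(x'))$. Fact (i) completes the proof. ∎

**Conclusion of the proof.** Let $u\in\mathrm{Lip}_1$ on $\mathcal X\times\mathcal Y$, and let $\Delta_y,t_y$ be the objects above for $u_y$. The difference $\hat W_n-\int u\,d(P_n-Q_n)$ is the average, over an optimal matching, of
$$|x-x'|+\rho(y,y')-u_y(x)+u_{y'}(x')\ge\max\{\Delta_y(x,x'),\Delta_{y'}(x,x')\}.$$
Bound the maximum below by the mean of its two terms. Minimize the first term over target points and the second over source points. Since the samples are independent and $f_y,g_y\ge1/M$, Lemmas C.2 and C.3 give
$$\mathbb E\hat W_n-\int u\,d(P-Q)\ge c\sum_y\int\varepsilon(t_y)\ge c\sum_y\int\big[\varepsilon(t_y)+t_y(1-|\nabla u_y|)\big].$$

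For $r\ge0$ and $t>0$ we have $\varepsilon(t)+tr\ge\varepsilon(t)^{1/p}(tr)^{1/p'}=h\,r^{1/p'}$. Also $1-|\nabla u_y|^{p'}\le2(1-|\nabla u_y|)$. Therefore
$$\mathbb E\hat W_n\ge\int u\,d(P-Q)+c_1h\,\mathcal S(u).$$
Maximizing over $u$ gives $\mathbb E\hat W_n\ge\mathcal E_{c_1h}$. The remaining assertions of Theorem 3.3 follow from Lemma 3.2 and (2). ∎

### D. Proof of Corollary 3.4

**Part 1.** The functions $u\in\mathrm{Lip}_1$ with $u(z_0)=0$ form a compact set in the uniform norm. The functional
$$\mathcal S(u)=\inf_{J\in L^1}\sum_y\int\big(\Lambda_1(|J_y|)+\nabla u_y\cdot J_y\big)$$
is upper semicontinuous on this set. Hence, as $\kappa\downarrow0$,
$$\frac{\mathcal B_\kappa}\kappa=\max_u\Big\{\mathcal S(u)-\frac{W-\int u\,d(P-Q)}\kappa\Big\}\ \downarrow\ \max\{\mathcal S(u):u\text{ is a potential}\}.$$
This proves the dichotomy.

Suppose $f\ne g$ almost everywhere. Then almost every point is an endpoint of a nontrivial segment of an optimal plan between $(f-g)_+$ and $(f-g)_-$. Every potential has slope one along these segments, so $|\nabla u|=1$ almost everywhere.

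**Part 2.** Using the given flow and (5),
$$\mathcal B_h\le\sum_y\int\psi_h(|J_y|)\le C\sum_{j\ge0}h\,2^{-j(p-1)}(2^jh)^\alpha\le Ch^{1+\alpha}.$$

**Part 3.** Let $\phi=f-g$ be $L$-Lipschitz. Let $\gamma$ be an optimal plan between $\phi_+$ and $\phi_-$, and let $\sigma$ be the $\gamma$-integral of arclength on its segments. The measure $\sigma$ is absolutely continuous, and $\sigma=|J|$ for a minimizer $J$ of $A_0$ (Santambrogio, 2015, Chapter 4). By part 2, it suffices to show that $|\{\sigma<s\}|\le Cs^{\alpha/2}$.

Let $\omega(x)=\min\{|\phi(x)|/L,\operatorname{dist}(x,\partial\mathcal X)\}$. For dyadic $r$, cover $\{4r\le\omega<8r\}$ by balls $B$ of radius $r$, centered in this set and with bounded overlap. Their total volume is at most $Cr^\alpha$. On the double of each ball, $\phi$ has one sign, say positive, and $|\phi|\ge2Lr$. So every segment starting in $B$ has length at least $r$.

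Consider two such segments, starting at $x,x'$ with directions $e,e'$. A potential satisfies
$$u(x')\le u(x+re)+|x'-x-re|\le u(x)-e\cdot(x'-x)+|x'-x|^2/(2r).$$
Adding the symmetric inequality gives $(e'-e)\cdot(x'-x)\ge-|x'-x|^2/r$. Moving all points of $B$ a distance $l'\le l\le r/2$ along their segments therefore multiplies mutual distances by at least $1-l/r$.

Let $\varrho$ be the density of the image of Lebesgue measure on $B$, averaged over $l'\in[0,l]$. Then $\varrho\le1+Cl/r$ and $\int_B\varrho\ge(1-Cl/r)|B|$. Thus $\varrho\ge1/2$ outside a fraction $Cl/r$ of $B$. Since $\sigma\ge2Lrl\varrho$, the choice $l=s/(Lr)$ gives
$$|\{\sigma<s\}\cap B|\le C\min\{1,s/r^2\}\,|B|.$$
This bound is trivial when $s/(Lr)>r/2$. Summing over balls and dyadic $r$ gives $Cs^{\alpha/2}$. ∎

### E. Proof of Theorem 3.5

Put $q=2/(d-1)$. Let $u$ be a potential and $\Delta$ its deficit. Then $nb_n=\mathbb E\min_\pi\sum_i\Delta(X_i,X'_{\pi(i)})$.

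**Part 1.** Let all arrows of the optimal plan have length at least $4s$. The deficit vanishes along each arrow. Take two arrows with directions $e,e'$, and points $a,a'$ on them at distance at least $s$ from their ends. With $v=a'-a$,
$$\begin{aligned}0&\le\Delta(a-se,a'+se')+\Delta(a'-se',a+se)\\&=|s(e+e')+v|+|s(e+e')-v|-4s\le2\sqrt{4s^2-s^2|e-e'|^2+|v|^2}-4s.\end{aligned}$$
This has two consequences. First, $|e-e'|\le|v|/s$, which is the known Lipschitz property of transport rays (Caffarelli et al., 2002). Second, the deficit from the start of one arrow to the end of the other is at most $|v|^2/(2s)$.

Mark each arrow at distance $2s$ from its start. Partition $\mathbb R^d$ into cubes of diameter $s/4$, and let $p_k$ be the probability that the mark lies in cube $k$. Within one cube, all directions are within $1/4$ of that of a reference arrow. So all these arrows cross the hyperplane through the reference mark, orthogonal to the reference arrow, within distance $s/2$ of their own marks. The crossing points lie in a $(d-1)$-dimensional ball of radius $s$.

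Complete both samples to independent arrows of the plan. Suppose cube $k$ receives $N_k$ source arrows and $N'_k$ target arrows. Match the first $N=\min(N_k,N_k')$ of each so as to minimize the sum of squared distances between crossing points. For any law on a ball of radius $s$ in dimension $d-1\ge5$, the expected squared 2-Wasserstein distance to its $N$-point empirical measure is at most $Cs^2N^{-q}$ (Fournier and Guillin, 2015, Theorem 1). These pairs therefore contribute at most $C(np_k)^{1-q}$ in expectation.

Match the remaining arrows arbitrarily. A pair with marks $a,a'$ has deficit at most $2|a|+2|a'|$, and $\mathbb E|N_k-N'_k|\le\sqrt{2np_k}$. If $r_k$ is the distance from cube $k$ to the origin,$$b_n\le Cn^{-q}\sum_kp_k^{1-q}+Cn^{-1/2}\sum_k(1+r_k)\sqrt{p_k}.$$
Both sums converge by the moment assumption, and $q<1/2$.

**Part 2.** Choose a ball $B$ of radius $r$ with $P(B^c)+Q(B^c)\le1/4$. For a fixed midpoint $x$, consider $\{v:|v|\le r,\ \Delta(x-v,x+v)\le\delta\}$. Lemma C.1(a), applied with the longest vector of this set, shows that it has volume at most $C\delta^{(d-1)/2}$. Integrating over $x\in B$ gives the same bound for $\{(x,x')\in B^2:\Delta(x,x')\le\delta\}$.

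Take $\delta=cn^{-q}$ with $c$ small. The expected number of source–target sample pairs in this last set is then at most $n/4$. So in expectation at least $n/2$ matched pairs have deficit above $\delta$, and $b_n\ge\delta/2$. ∎

### F. Proofs for Section 4

**Proof of Corollary 4.1.** For bounded densities with an exponential moment, $s_n\asymp n^{-1/d}$. The upper bound is Theorem 1 of Fournier and Guillin (2015). The lower bound holds because a ball of radius $cn^{-1/d}$ contains no sample point with probability at least $1/2$. By the Efron–Stein inequality, each of the four distances in Definition 2.3 has variance $O(1/n)$. Hence
$$\hat W^{deb}_n=\sqrt{(W+b_n)^2-s_n^2}+O_{\mathbb P}(n^{-1/2})=W+b_n-(1+o(1))\frac{s_n^2}{2W}+O_{\mathbb P}(n^{-1/2}).$$
In case 1 the term $b_n$ dominates. In case 2 the term in $s_n^2$ dominates, by Theorem 3.5. ∎

**Proof of Theorem 4.2.** We use moment matching, as in Wu and Yang (2019) and Niles-Weed and Rigollet (2022). The scaling law (4) makes the method work at an arbitrary regular pair.

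Put $q=2/(d-1)\le2/5$. Since $b_n\ge cn^{-2/5}$, terms of order $n^{-1/2}$ are negligible against $b_n$ divided by any power of $\log n$. Write $\mathrm{Poi}(\cdot)$ for a Poisson process with the given intensity, and set
$$\tilde b(\lambda)=\lambda^{-1}\,\mathbb E\|\mathrm{Poi}(\lambda P)-\mathrm{Poi}(\lambda Q)\|-W,$$
with independent processes. Adding or deleting points shows that $|\tilde b(\lambda)-b_{\lceil\lambda\rceil}|\le C\lambda^{-1/2}$ for all $\lambda>0$.

*Step 1: Two priors.* Let $k=\lceil\log n\rceil$, $\tau=k^{-7}$ and $\eta=2k^2\tau$. A polynomial $\chi$ of degree at most $k$ satisfies Markov's inequality $\sup_{[0,1]}|\chi'|\le2k^2\sup_{[0,1]}|\chi|$. For large $n$, it follows that
$$|\chi(\tau)-\chi(0)|\le2\eta\sup_{[\tau,1]}|\chi|.$$
By Hahn–Banach, there is a signed measure $\varsigma$ on $[\tau,1]$, of total variation at most $2\eta$, with $\chi(\tau)-\chi(0)=\int\chi\,d\varsigma$ for all such $\chi$. Its total mass is zero.

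Normalize $\delta_0+\varsigma_+$ and $\delta_\tau+\varsigma_-$ to probability measures $\pi_0,\pi_1$. They share their first $k$ moments, $\pi_0\{0\}\ge1-\eta$, and $\pi_1$ is supported in $[\tau,1]$.

For $\pi\in\{\pi_0,\pi_1\}$, let
$$\Xi=\pi\{0\}P+\sum_i\frac{s_i}{2n}\delta_{Z_i},$$
where $(s_i,Z_i)$ is a Poisson process of intensity $2ns^{-1}\pi(ds)P(dz)$ on $s>0$. Define $\Xi'$ independently from $Q$. Let $P',Q'$ be their normalizations, using $P$ or $Q$ if the total mass is zero.

We have $\mathbb E\Xi=P$ and $\mathbb E\Xi'=Q$. By the Poincaré inequality for Poisson processes, the total masses and $\|\Xi-\Xi'\|$ have variance $O(1/n)$. Hence
$$\mathbb E\,\big|W(P',Q')-\mathbb E\|\Xi-\Xi'\|\big|\le Cn^{-1/2}.\tag{11}$$

*Step 2: The shifts are separated.* Replace an atom of mass $m$ by one of mass $m'\ge m$ with probability $m/m'$, and delete it otherwise. This operation preserves conditional means, so it cannot decrease expected norms. The same is true of replacing a deterministic measure by a scaled Poisson process with that mean.

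These operations turn $\Xi$ under $\pi_0$ into $(1-\eta)P+(2n)^{-1}\mathrm{Poi}(2n\eta P)$. They also turn $\frac\tau{2n}\mathrm{Poi}(\frac{2n}\tau P)$ into $\Xi$ under $\pi_1$. By the triangle inequality and (4),
$$\mathbb E_0\|\Xi-\Xi'\|-W\le\eta\,\tilde b(2n\eta)\le C\eta^{1-q}b_n+Cn^{-1/2},$$
$$\mathbb E_1\|\Xi-\Xi'\|-W\ge\tilde b(2n/\tau)\ge c\,\tau^qb_n-Cn^{-1/2}.$$
Since $5(1-q)>7q$, the two means differ by at least $\Gamma=c\,k^{-7q}b_n$ for large $n$.

*Step 3: The priors charge $\mathcal N_n$.* The same comparison, with $(2n)^{-1}\mathrm{Poi}(2nP)$, gives $\mathbb EW(P,P')\le\mathbb EW(P,P_{2n})+Cn^{-1/2}$. This is at most $Ch$, by Jensen's inequality and Theorem 3.3 with $Q=P$. The same bound holds for $Q'$.

Draw $\mathrm{Poi}(n\Xi)$ given $\Xi$. Unconditionally, this process is $\sum_{j\ge1}j\,\mathrm{Poi}(\lambda_jP)$ with independent summands, where
$$\omega_j:=\frac{j\lambda_j}n=\int\frac{(s/2)^{j-1}e^{-s/2}}{(j-1)!}\,\pi(ds),\qquad\sum_j\omega_j=1.$$
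By (4), $\tilde b(\lambda)\le C(n/\lambda)^{1/2}b_n$ for $0<\lambda\le n$. After adding or deleting points, the prior average of the plug-in estimator therefore satisfies
$$\mathbb E\hat W_n-W\le\sum_j\omega_j\tilde b(\lambda_j)+Cn^{-1/2}\le Cb_n\sum_j\sqrt{j\omega_j}\le Cb_n.$$

Also $\mathbb EW(P',Q')\ge W-Cn^{-1/2}$, by Jensen's inequality and (11). So the nonnegative bias at $(P',Q')$ has prior mean at most $Cb_n$. By (2) and Markov's inequality, both priors give $\mathcal N_n$ probability at least $0.95$ when its constant is large.

*Step 4: The samples are indistinguishable.* Observe $\mathrm{Poi}(2n\Xi)$ and $\mathrm{Poi}(2n\Xi')$. With probability $1-o(1)$, they supply $n$ i.i.d. points from each of $P'$ and $Q'$. The points of multiplicity $j$ in the first process form independent Poisson processes with intensities
$$\Big(2n\int\frac{s^{j-1}e^{-s}}{j!}\,\pi(ds)\Big)P,$$
and likewise for the second process. Expand the exponential and use the matching moments. The total variation distance between the observations under the two priors is then at most $Cn\sum_{l>k}2^l/l!=o(1)$.

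Suppose an estimator had risk at most $\Gamma/40$ on $\mathcal N_n$. Threshold it halfway between the two means in Step 2. By (11), Step 3 and Markov's inequality, this test errs with probability at most $0.15+o(1)$ under each prior. That contradicts the total variation bound. ∎

**Proof of Theorem 4.3.** Since $c_1m^{-1/d}\ge2C_1h$, Theorem 3.3 and Lemma 3.2 give
$$b_m\ge\mathcal B_{2C_1h}\ge2\mathcal B_{C_1h}\ge2b_n.$$
By (2), with probability at least $1-\delta$, both $\hat W_n$ and $\hat W_m$ are within $r$ of their means. On that event,
$$2\hat W_n-\hat W_m-3r\le W+2b_n-b_m\le W\le\hat W_n+r,$$
and $|I|\le b_m+6r$. Finally $m\ge n/(2K)$, so $b_m\le Cb_n$ by (4), and $m^{-1/2}\le Cb_n$ by Lemma 3.2 and Theorem 3.3. ∎
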